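# Lipschitz functions as Robinson's implicit functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** By Robinson's theorem, the solution of a strongly regular variational inequality with smooth data is a Lipschitz function of the parameter. We ask which Lipschitz functions arise locally in this way when auxiliary variables are allowed. Strongly regular optimality systems produce all Lipschitz functions from a Hilbert space $P$ to a Banach space $Z$ if and only if $\dim P<\infty$ or $Z$ has an equivalent 2-uniformly convex norm. Together with strongly regular monotone inequalities, they produce all Lipschitz self-maps of a Banach space if and only if the space is isomorphic to a Hilbert space. With no symmetry or monotonicity assumption, the even part of the semiderivative of the solution, when it exists, satisfies a type 2 inequality.

**Keywords:** implicit function, strong regularity, variational inequality, semiderivative, uniform convexity, Rademacher type.

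## 1. Robinson functions

All spaces are real Banach spaces. For a nonempty closed convex set $C\subset X$ and $x\in C$, the *normal cone* $N_C(x)$ consists of the $v\in X^*$ with $\langle v,x'-x\rangle\le0$ for all $x'\in C$; it is empty for $x\notin C$. A mapping $M:Y\rightrightarrows X$ with $\bar x\in M(\bar y)$ has a *lipschitzian localization* around $(\bar y,\bar x)$ if, for some neighborhood $U$ of $\bar x$, the mapping $y\mapsto M(y)\cap U$ is single-valued and Lipschitz on a neighborhood of $\bar y$.

Given $f:P\times X\to X^*$, consider the variational inequality

$$f(p,x)+N_C(x)\ni0, \tag{1}$$

with a solution $\bar x$ for $p=\bar p$. We make two assumptions.

(A1) *$f$ is $\mathcal C^1$ near $(\bar p,\bar x)$.*

(A2) *With $A=\nabla_xf(\bar p,\bar x)$, the mapping $(f(\bar p,\bar x)+A(\cdot-\bar x)+N_C(\cdot))^{-1}$ has a lipschitzian localization around $(0,\bar x)$.*

Condition (A2) is *strong regularity*. By the theorem of Robinson (1980), the solution mapping of (1) then has a lipschitzian localization $x(\cdot)$ around $(\bar p,\bar x)$. We require smoothness in $p$ as well as in $x$, so that any nonsmoothness of $x(\cdot)$ is due to $C$.

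Dontchev (2003) remarks that Lipschitz continuity appears to be all one can expect for constrained problems. He also shows that the theorem survives when $N_C$ is replaced by an arbitrary mapping $F:X\rightrightarrows Y$. In that generality every Lipschitz function $\varphi$ is an implicit function: take $F=\varphi^{-1}$ and $f(p,x)=-p$. Does the original theorem already produce every Lipschitz function?

**Definition 1.1** *A function $\varphi:P\to Z$ is a Robinson function at $\bar p$ if there are $X$, $C$, $f$, $\bar x$ satisfying (A1) and (A2), and a function $g:P\times X\to Z$ which is $\mathcal C^1$ near $(\bar p,\bar x)$, such that*

$$\varphi(p)=g(p,x(p))\quad\text{for all $p$ near $\bar p$.}$$

*These data form a representation of $\varphi$. The representation is monotone if $\langle Ax,x\rangle\ge0$ for all $x$. It is Lagrangian if $X=X_1\times X_2$, $C=C_1\times C_2$, and the bilinear form $\langle Ax,\Sigma x'\rangle$ is symmetric, where $\Sigma(x_1,x_2)=(x_1,-x_2)$.*

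The symmetry holds whenever $f=(\nabla_{x_1}\mathcal L,-\nabla_{x_2}\mathcal L)$ for a $\mathcal C^2$ function $\mathcal L$. This is what we mean by an optimality system. It covers the first-order conditions for minimizing a possibly nonconvex function over $C$, with $X_2=\{0\}$, and Karush–Kuhn–Tucker systems, with $x_2$ the multiplier.

For $c>0$, call a function $\beta:Z\to(-\infty,\infty]$ *$c$-convex* if

$$\beta\Big(\frac{z+z'}2\Big)\le\frac{\beta(z)+\beta(z')}2-c\|z-z'\|^2\quad\text{for all }z,z'. \tag{2}$$

A norm is *2-uniformly convex* if its square is $c$-convex for some $c>0$. The space $L^r(0,1)$ has an equivalent norm of this kind exactly when $1<r\le2$. Our main results are the following.

**Theorem 1.1** *Let $P$ be a Hilbert space and $Z$ a Banach space. Every Lipschitz function $P\to Z$ has a Lagrangian representation at $0$ if and only if $\dim P<\infty$ or $Z$ has an equivalent 2-uniformly convex norm.*

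**Theorem 1.2** *For a Banach space $E$ the following are equivalent:*

(a) *$E$ is isomorphic to a Hilbert space;*

(b) *every Lipschitz function $E\to E$ has a representation at $0$ which is Lagrangian or monotone;*

(c) *the norms of $E$ and of $E^*$ are both Robinson functions at $0$.*

Thus in Hilbert spaces Dontchev's remark is exact. In other spaces the convexity of $C$ can force properties beyond Lipschitz continuity; these are given in Theorem 3.1.

Several earlier results are related. Kruskal (1969) and Shapiro (1994) constructed metric projections that are not directionally differentiable. Baes, Diehl and Necoara (2008) obtained arbitrary continuous feedback laws from parametric convex programs, without a strong regularity requirement. Yannakakis (2010) proved that $X$ is isomorphic to a Hilbert space if one bounded bilinear form gives uniquely solvable variational inequalities for all closed convex sets and all right-hand sides. Borchard and Wachsmuth (2025) reach the same conclusion when $X$ carries a strongly convex function with Lipschitz derivative. In our setting a representation involves a single set, $A$ need not be coercive, and $X$ need not even be reflexive.

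## 2. Constructions

The positive parts of Theorems 1.1 and 1.2 follow from a stronger statement, in which the objective is linear and the representation is global.

**Theorem 2.1** *Let $P$ be a Hilbert space and $\varphi:P\to Z$ a Lipschitz function. Suppose that $\dim P<\infty$ or that $Z$ has an equivalent 2-uniformly convex norm. Then there is a closed convex set $C\subset P\times Z\times\mathbb R$ such that, for every $p$, the problem*

$$\text{minimize}\quad s-\langle p,u\rangle\quad\text{over}\quad(u,z,s)\in C$$

*has the unique solution $(p,\varphi(p),\frac12\|p\|^2)$. Its optimality condition, which is (1) with $f(p,x)=(-p,0,1)$, satisfies (A1) and (A2) at every $\bar p$.*

Here $A=0$, so the representation is both Lagrangian and monotone. We need a lemma.

**Lemma 2.1** *Under the assumptions of Theorem 2.1 there are $c>0$ and lower semicontinuous $c$-convex functions $\beta_a:Z\to[0,\infty]$, $a\in P$, such that*

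$$\beta_a(\varphi(p))\le\tfrac14\|p-a\|^2\quad\text{for all }a,p\in P. \tag{3}$$

*Proof.* In the uniformly convex case, renorm $Z$ and take $\beta_a(z)=\|z-\varphi(a)\|^2/(4l^2)$, where $l>0$ is a Lipschitz constant of $\varphi$.

Now let $P=\mathbb R^d$, $d\ge1$, and let $Z$ be arbitrary. We denote by $K$ positive constants depending only on $d$ and $l$. By translation it suffices to treat $a=0$, $\varphi(0)=0$.

For a half-open dyadic cube $Q\subset\mathbb R^d$, let $\ell_Q$ be its side, $\hat Q$ its parent, and $c_Q$ the point of its closure nearest to the origin. This point is a vertex of $Q$. Let $\mathcal Q$ be the family of cubes, of all sizes, with $c_Q\ne0$, and put $z_Q=\varphi(c_Q)-\varphi(c_{\hat Q})$. Along the cubes containing a given $p$, the points $c_Q$ tend to $p$ as $\ell_Q\to0$ and equal $0$ for large $\ell_Q$. Hence

$$\|z_Q\|\le K\ell_Q,\qquad\varphi(p)=\sum_{Q\in\mathcal Q,\ p\in Q}z_Q. \tag{4}$$

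Since $\ell_Q\le\|c_Q\|_\infty$ on $\mathcal Q$, this family is partitioned into the classes

$$\mathcal Q_{jk}=\{Q\mid 2^j\le\|c_Q\|_\infty<2^{j+1},\ \ell_Q=2^{j-k}\},\qquad j\in\mathbb Z,\ k\ge0.$$

The class $\mathcal Q_{jk}$ has at most $K2^{kd}$ members. Put $\alpha=1+1/(4d)$, and $w_Q=2^j\ell_Q^{1/2}=2^{(3j-k)/2}$ for $Q\in\mathcal Q_{jk}$. Let $T$ be the convex set of nonnegative families $t=(t_Q)_{Q\in\mathcal Q}$ such that

$$\sum_{Q\in\mathcal Q_{jk}}t_Q\le1\ \text{ for all }j,k,\qquad\Phi(t):=\sum_Qw_Qt_Q^\alpha<\infty.$$

We will show that $G=\Phi^{4/3}$ satisfies, for $t,t'\in T$,

$$G\Big(\frac{t+t'}2\Big)\le\frac{G(t)+G(t')}2-\frac1K\Big(\sum_Q\ell_Q|t_Q-t'_Q|\Big)^2. \tag{5}$$

Let $t\ne t'$ and $m_Q=\max\{t_Q,t'_Q\}$; cubes with $m_Q=0$ are omitted from the sums below. Define $\nu>0$ and $J$ by

$$\nu^{3/2}=\frac{\Phi(t)+\Phi(t')}2,\qquad J=\nu^{3/2}-\Phi\Big(\frac{t+t'}2\Big).$$

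The second derivative of $s^\alpha$ on $(0,m_Q]$ is at least $\alpha(\alpha-1)m_Q^{\alpha-2}$. Therefore $\sum_Qw_Qm_Q^{\alpha-2}(t_Q-t_Q')^2\le KJ$, and the Cauchy–Schwarz inequality gives

$$\Big(\sum_Q\ell_Q|t_Q-t'_Q|\Big)^2\le KJ\Theta,\qquad\Theta:=\sum_{j,k}2^{(j-3k)/2}\sum_{Q\in\mathcal Q_{jk}}m_Q^{2-\alpha}. \tag{6}$$

The sum $M_{jk}=\sum_{Q\in\mathcal Q_{jk}}m_Q^\alpha$ is at most $2$, and also at most $2\nu^{3/2}2^{(k-3j)/2}$. Thus

$$M_{jk}\le2\cdot2^{k/2}\min\{1,(2^{-j}\nu)^{3/2}\}.$$

The number $\gamma=(2-\alpha)/\alpha$ satisfies $3/5\le\gamma<1$ and $d(1-\gamma)\le1/2$. By Hölder's inequality,

$$\sum_{Q\in\mathcal Q_{jk}}m_Q^{2-\alpha}\le(K2^{kd})^{1-\gamma}M_{jk}^\gamma\le K2^k\min\{1,(2^{-j}\nu)^{9/10}\}.$$

Splitting the sum over $j$ at $2^j=\nu$, we obtain

$$\Theta\le K\sum_{k\ge0}2^{-k/2}\sum_{j\in\mathbb Z}2^{j/2}\min\{1,(2^{-j}\nu)^{9/10}\}\le K\nu^{1/2}.$$

On the other hand, $\frac12(G(t)+G(t'))\ge\nu^2$ and

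$$G\Big(\frac{t+t'}2\Big)=\nu^2(1-J\nu^{-3/2})^{4/3}\le\nu^2-J\nu^{1/2}.$$

Together with (6) this proves (5).

Taking $t'=0$ shows that $\sum_Qt_Qz_Q$ converges absolutely for $t\in T$. By (4) and (5), the function

$$\beta(z)=\inf\Big\{G(t)\ \Big|\ t\in T,\ \sum_Qt_Qz_Q=z\Big\},\qquad\inf\emptyset=\infty,$$

is $K^{-1}$-convex. Given $p$, let $t_Q=1$ if $p\in Q$ and $t_Q=0$ otherwise. Only one cube of each size contains $p$, and $\ell_Q\le2^j\le\|p\|$ whenever $p\in Q\in\mathcal Q_{jk}$. Hence $\Phi(t)\le K\|p\|^{3/2}$ and $t\in T$. By (4), $\beta(\varphi(p))\le K\|p\|^2$. It remains to divide $\beta$ by $4K$ and pass to the lower semicontinuous hull, an operation that preserves (2). ■

*Proof of Theorem 2.1.* On $W=P\times Z$, with the norm $(\|u\|^2+\|z\|^2)^{1/2}$, define

$$\theta(u,z)=\sup_{a\in P}\Big\{\tfrac12\|u\|^2-\tfrac14\|u-a\|^2+\beta_a(z)\Big\}.$$

We may assume $c\le1/16$. Each function in braces is then lower semicontinuous and $c$-convex, hence so is $\theta$. Its epigraph $C$ is therefore closed and convex. Taking $a=u$, and then using (3), we get

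$$\theta(u,z)\ge\tfrac12\|u\|^2,\qquad\theta(u,\varphi(u))=\tfrac12\|u\|^2. \tag{7}$$

By (2), a proper $c$-convex function with a minimizer $w_0$ exceeds its minimum at any $w$ by at least $2c\|w-w_0\|^2$. Since $(0,\varphi(0))$ minimizes $\theta$, the function $\theta-\zeta$ is bounded below for every $\zeta\in W^*$. Its minimizing sequences are Cauchy by (2), so it has a unique minimizer $w(\zeta)$. For $w=w(\zeta)$ and $w'=w(\zeta')$, the growth property gives

$$4c\|w'-w\|^2\le\langle\zeta'-\zeta,w'-w\rangle,$$

$$\langle\zeta,w'-w\rangle\le\theta(w')-\theta(w)\le\langle\zeta',w'-w\rangle.$$

Thus $\zeta\mapsto(w(\zeta),\theta(w(\zeta)))$ is Lipschitz on bounded sets.

For $\tau<1$, the inclusion $(y_1,y_2,\tau)\in(-\bar p,0,1)+N_C(x)$ holds exactly when

$$x=(w(\zeta),\theta(w(\zeta))),\qquad\zeta=(\bar p+y_1,y_2)/(1-\tau).$$

This proves (A2), and (A1) is obvious. Finally, $w(p,0)=(p,\varphi(p))$ by (7). ■

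Lifting the graph of $\varphi$ by a strictly convex function is an idea found in Baes, Diehl and Necoara (2008). A supremum of strongly convex minorants is a standard device of convex interpolation; compare Taylor, Hendrickx and Glineur (2017) for Euclidean spaces. Formula (4) is the usual dyadic chaining. Estimate (5) is what permits an arbitrary target space.

Two examples complete the picture. The first shows that strong regularity does not give differentiability at even one value of a scalar parameter.

**Example 2.1** *Let $P=\mathbb R$, $Z=L^1(0,1)$, and let $\varphi(p)$ be the characteristic function of $(0,1)\cap(-\infty,p)$. This function is Lipschitz, and its one-sided difference quotients have no limit at any $p\in(0,1)$. Theorem 2.1 gives a problem with a linear objective and a fixed closed convex feasible set which is strongly regular for every $p$, while its solution has no one-sided derivative at any point of $(0,1)$.*

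The second shows that between Hilbert spaces a metric projection suffices locally.

**Example 2.2** *Let $P$ and $Z$ be Hilbert spaces. After translating and scaling, let $\varphi(0)=0$ and let $\varphi$ have a Lipschitz constant less than $1/2$. The last component of*

$$\omega(p)=\Big(\varphi(p),\sqrt{1+\|p\|^2/4-\|\varphi(p)\|^2}\Big)\in Z\times\mathbb R$$

*has Lipschitz modulus zero at $0$, so $\omega$ is $\frac12$-Lipschitz on a ball $U$ around $0$. Let $C$ be the closed convex hull of the points $x(p)=(p/2,\omega(p))$, $p\in U$. Since $\|\omega(p)\|^2-\|p/2\|^2$ is constant,*

$$2\langle(p,0)-x(p),\,x(p')-x(p)\rangle=\|\omega(p')-\omega(p)\|^2-\tfrac14\|p'-p\|^2\le0$$

*for $p,p'\in U$. Hence $x(p)$ is the projection of $(p,0)$ onto $C$, and $\varphi(p)$ is one of its components.*

## 3. Semidifferentiable Robinson functions

A function $\varphi$ is *semidifferentiable* at $\bar p$ if $\varphi(\bar p+h)=\varphi(\bar p)+D\varphi(\bar p)(h)+o(\|h\|)$, with $D\varphi(\bar p)$ continuous and positively homogeneous. We study the *even part* of the semiderivative,

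$$\psi(h)=\tfrac12\big(D\varphi(\bar p)(h)+D\varphi(\bar p)(-h)\big).$$

Below, $\varepsilon_1,\varepsilon_2,\dots$ are independent symmetric random signs. All martingales live on finite probability spaces and start at $0$. A space has *type 2* if there is $K$ with $\mathbb E\|\sum\varepsilon_jh_j\|^2\le K\sum\|h_j\|^2$ for all finite families $(h_j)$. It has *martingale type 2*, which implies type 2, if there is $K$ with $\mathbb E\|M_n\|^2\le K\sum_k\mathbb E\|M_k-M_{k-1}\|^2$ for all martingales. We use three classical results.

- Kwapień (1972): if $E$ and $E^*$ have type 2, then $E$ is isomorphic to a Hilbert space.
- Pisier (1975): if $Z^*$ has martingale type 2, then $Z$ has an equivalent 2-uniformly convex norm.
- Brøndsted and Rockafellar (1965): if $\hat x\in C$ and $\langle\hat v,x-\hat x\rangle\le\epsilon$ for all $x\in C$, then there are $x'\in C$ and $v'\in N_C(x')$ with $\|x'-\hat x\|\le\sqrt\epsilon$ and $\|v'-\hat v\|\le\sqrt\epsilon$.

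**Theorem 3.1** *Let $P$ and $Z$ be Banach spaces, and let $\varphi:P\to Z$ be a Robinson function at $\bar p$ which is semidifferentiable at $\bar p$.*

(i) *There is a constant $K$ such that, for all $n$ and $h_1,\dots,h_n\in P$,*

$$\mathbb E\Big\|\psi\Big(\sum_j\varepsilon_jh_j\Big)\Big\|^2\le K\sum_j\|h_j\|^2.$$

(ii) *Let $\Lambda$ be a closed subspace of $Z^*$ such that, for some $\delta>0$,*

$$\sup_{\|h\|\le1}|\langle\lambda,\psi(h)\rangle|\ge\delta\|\lambda\|\quad\text{for all }\lambda\in\Lambda. \tag{8}$$

*If $\varphi$ has a monotone representation at $\bar p$, then $\Lambda$ has type 2. If it has a Lagrangian one, then $\Lambda$ has martingale type 2.*

Fix a representation and translate so that $\bar p=0$ and $\bar x=0$. From now on $K$ denotes positive constants depending only on the representation. Put

$$v_0=-f(0,0),\qquad B=-\nabla_pf(0,0),\qquad L=\nabla_xg(0,0).$$

Let $S$ be the localization in (A2), and let $V(y)=y-AS(y)$. Both functions are Lipschitz near $0$ and vanish at $0$, and

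$$v_0+V(y)\in N_C(S(y)). \tag{9}$$

Conversely, if $v_0+v\in N_C(x)$ with $x$ and $v$ small, then $x=S(v+Ax)$. Applying this to $v=-f(p,x(p))-v_0$ gives $x(p)=S(Bp)+o(\|p\|)$. Consequently, with $R(y)=S(y)+S(-y)$,

$$2\psi(h)=\lim_{t\downarrow0}t^{-1}LR(tBh). \tag{10}$$

Note that $V(y)+V(-y)=-AR(y)$. Define

$$\Delta(y)=\langle V(y)-V(-y),\,S(y)-S(-y)\rangle,\qquad\Delta_0(y)=\langle y,\,S(y)-S(-y)\rangle.$$

By (9) and the monotonicity of $N_C$, we have $\Delta\ge0$.

**Lemma 3.1** *For $y$ near $0$,*

$$\|R(y)\|^2\le K\Delta(y). \tag{11}$$

*If $Y=\sum_j\varepsilon_jy_j$ and $\sum_j\|y_j\|$ is sufficiently small, then*

$$\mathbb E\,\Delta(Y)\le K\sum_j\|y_j\|^2,\qquad\mathbb E\,\Delta_0(Y)\le K\sum_j\|y_j\|^2. \tag{12}$$

*Proof.* Put $x_\pm=S(\pm y)$ and $v_\pm=v_0+V(\pm y)$. Their midpoints are $\hat x=R(y)/2\in C$ and $\hat v=v_0-A\hat x$. For $x\in C$, by (9),

$$\langle\hat v,x-\hat x\rangle=\tfrac12\sum_\pm\langle v_\pm,x-x_\pm\rangle+\tfrac14\Delta(y)\le\tfrac14\Delta(y)=:\epsilon.$$

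Take $x'$ and $v'$ from the Brøndsted–Rockafellar theorem. Then

$$y':=v'-v_0+Ax'=(v'-\hat v)+A(x'-\hat x)$$

has norm at most $K\sqrt\epsilon$. For small $y$, both $x'$ and $v'-v_0$ are small, so $x'=S(y')$. Hence $\|\hat x\|\le\sqrt\epsilon+\|S(y')\|\le K\sqrt\epsilon$, which is (11).

For (12), let $\Psi=S(Y)-S(-Y)$, and let $\Phi$ be either $V(Y)-V(-Y)$ or $Y$. These functions of the signs are odd, so they have mean zero. Reversing $\varepsilon_j$ changes each of them by at most $K\|y_j\|$. Therefore

$$d_j\Phi=\mathbb E(\Phi\mid\varepsilon_1,\dots,\varepsilon_j)-\mathbb E(\Phi\mid\varepsilon_1,\dots,\varepsilon_{j-1})$$

has norm at most $K\|y_j\|$, and so does $d_j\Psi$. Since $\mathbb E\langle d_i\Phi,d_j\Psi\rangle=0$ for $i\ne j$,

$$\mathbb E\langle\Phi,\Psi\rangle=\sum_j\mathbb E\langle d_j\Phi,d_j\Psi\rangle\le K\sum_j\|y_j\|^2.\qquad■$$

**Lemma 3.2** *Let $y$ and $b$ be near $0$. For a Lagrangian representation,*

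$$|\langle y,\Sigma R(b)\rangle|\le K(\Delta(y)+\|b\|^2). \tag{13}$$

*For a monotone representation,*

$$|\langle y,R(b)\rangle|\le K(\Delta_0(y)+\|b\|^2). \tag{14}$$

*Proof.* In the Lagrangian case, use the index $i=1,2$ for components and put $q_i(y)=\langle V_i(y),S_i(y)\rangle$. Since $C$ is a product, (9) holds in each component. It gives $q_i\ge0$ and

$$\langle v_{0,i}+V_i(y),\,S_i(y')-S_i(y)\rangle\le0,$$

$$\langle v_{0,i},S_i(y)\rangle\le0,\qquad\langle v_{0,i}+V_i(y'),\,-S_i(y')\rangle\le0.$$

The sum of these three inequalities is

$$\langle V_i(y),S_i(y')\rangle\le q_i(y)+q_i(y'). \tag{15}$$

We have $q_i(\pm b)\le K\|b\|^2$ and, by (11),

$$2\sum_i\big(q_i(y)+q_i(-y)\big)=\Delta(y)-\langle AR(y),R(y)\rangle\le K\Delta(y).$$

Thus, by (15), each of the eight numbers

$$\langle V_i(y),S_i(\pm b)\rangle,\qquad\langle V_i(\pm b),S_i(y)\rangle \tag{16}$$

is at most $K(\Delta(y)+\|b\|^2)$, and this remains true when $y$ is replaced by $-y$. That replacement turns each number into its negative, up to an error of at most $K\|R(y)\|\|b\|$. By (11), the numbers (16) are therefore bounded by $K(\Delta(y)+\|b\|^2)$ in absolute value. Finally, by symmetry,

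$$\begin{aligned}\langle y,\Sigma R(b)\rangle&=\langle V(y),\Sigma R(b)\rangle+\langle AR(b),\Sigma S(y)\rangle\\&=\langle V(y),\Sigma R(b)\rangle-\langle V(b)+V(-b),\Sigma S(y)\rangle.\end{aligned}$$

This is a signed sum of the numbers (16), and (13) follows.

In the monotone case, (9) implies $\langle y-y',S(y)-S(y')\rangle\ge0$. Adding these inequalities for $y'=b$ and $y'=-b$, and using $\langle-y,S(-y)\rangle\ge0$, we get

$$\langle y,R(b)\rangle\le2\langle y,S(y)\rangle+\Delta_0(b)\le2\Delta_0(y)+K\|b\|^2.$$

Since $\Delta_0$ is even, this gives (14). ■

To pass from sums of independent signs to martingales, we approximate $\Delta$ by a difference quotient of two stationary value functions.

**Lemma 3.3** *For a Lagrangian representation there are $\eta_0>0$ and a ball $U\subset X^*$ around $0$ such that, for $0<\eta\le\eta_0$ and every martingale $(Y_k)$ with values in $U$,*

$$\mathbb E\,\Delta(Y_n)\le K\eta\,\mathbb E\|Y_n\|^2+\frac K\eta\sum_k\mathbb E\|Y_k-Y_{k-1}\|^2. \tag{17}$$

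*Proof.* Put

$$H(y,x)=\langle v_0+y-\tfrac12Ax,\Sigma x\rangle,\qquad Q(y,u)=\langle2y-Au,u\rangle,$$

so that $\Delta(y)=Q(y,S(y)-S(-y))$. For $\xi=(x,x')\in X\times X$, let

$$\mathcal H_\eta(y,\xi)=H(y,x)+H(-y,x')+\eta Q(y,x-x').$$

The mapping $r(y,\xi)=\Sigma^*\nabla_uQ(y,x-x')$ is linear and bounded. Consider the system

$$x=S(y+\eta r(y,\xi)),\qquad x'=S(-y-\eta r(y,\xi)). \tag{18}$$

If $\eta_0$ and $U$ are small, then for $0\le\eta\le\eta_0$ and $y\in U$ the right side is a contraction with constant $1/2$ of a fixed closed ball around $\xi=0$. Its fixed point $\xi_\eta(y)$ is Lipschitz in $y$, uniformly in $\eta$, and

$$\xi_\eta(0)=0,\qquad\xi_0(y)=(S(y),S(-y)),\qquad\|\xi_\eta(y)-\xi_0(y)\|\le K\eta\|y\|.$$

Hence $\gamma_\eta(y)=\nabla_\xi\mathcal H_\eta(y,\xi_\eta(y))$ is also uniformly Lipschitz in $y$, and $\|\gamma_\eta(y)-\gamma_0(y)\|\le K\eta\|y\|$.

By symmetry, $\nabla_xH(y,x)=\Sigma^*(v_0+y-Ax)$. So (9) and (18) give

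$$\Sigma^*\nabla_x\mathcal H_\eta\in N_C(x),\qquad\Sigma^*\nabla_{x'}\mathcal H_\eta\in N_C(x')$$

at the fixed point. Let $(\xi,\gamma)$ and $(\tilde\xi,\tilde\gamma)$ correspond to two values of $(y,\eta)$. In each of the four factors of $X\times X$, the inclusions show that $\langle\gamma_i,\tilde\xi_i-\xi_i\rangle$ and $\langle\tilde\gamma_i,\tilde\xi_i-\xi_i\rangle$ have nonpositive product. Each is thus no larger in absolute value than their difference, and

$$|\langle\gamma,\tilde\xi-\xi\rangle|\le K\|\tilde\gamma-\gamma\|\,\|\tilde\xi-\xi\|. \tag{19}$$

Let $W_\eta(y)=\mathcal H_\eta(y,\xi_\eta(y))$. The function $\mathcal H_\eta$ is a polynomial of degree at most two in $(y,\xi)$, with second derivative bounded uniformly in $\eta$. Taylor's formula and (19) yield

$$|W_\eta(\tilde y)-W_\eta(y)-\nabla_y\mathcal H_\eta(y,\xi_\eta(y))(\tilde y-y)|\le K\|\tilde y-y\|^2.$$

Take $y=Y_{k-1}$ and $\tilde y=Y_k$. The linear term has mean zero, and $W_\eta(0)=0$, so

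$$|\mathbb E\,W_\eta(Y_n)|\le K\sum_k\mathbb E\|Y_k-Y_{k-1}\|^2,\qquad0\le\eta\le\eta_0. \tag{20}$$

Taylor's formula and (19) also give $|\mathcal H_0(y,\xi_\eta(y))-W_0(y)|\le K\eta^2\|y\|^2$. At $\xi_\eta(y)$, the term $Q(y,x-x')$ differs from $\Delta(y)$ by at most $K\eta\|y\|^2$. Therefore

$$|W_\eta(y)-W_0(y)-\eta\Delta(y)|\le K\eta^2\|y\|^2.$$

Combining this with (20), for $\eta$ and for $0$, proves (17). ■

*Proof of Theorem 3.1.* For small $t>0$, (11) and (12) give

$$\mathbb E\Big\|R\Big(tB\sum_j\varepsilon_jh_j\Big)\Big\|^2\le Kt^2\sum_j\|h_j\|^2.$$

Dividing by $t^2$ and using (10), we obtain (i).

For (ii), suppose first that the representation is Lagrangian. Let $\lambda\in\Lambda$, $\|h\|\le1$ and $s\ge0$. Apply (13) with $y=t\Sigma^*L^*\lambda$ and $b=tsBh$, divide by $t^2$, and let $t\downarrow0$. Taking the supremum over $h$, we get from (10) and (8)

$$2s\delta\|\lambda\|\le K\Big(\liminf_{t\downarrow0}t^{-2}\Delta(t\Sigma^*L^*\lambda)+s^2\Big).$$

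The choice $s=\delta\|\lambda\|/K$ gives, with $\kappa=\delta^2/K^2$,

$$\liminf_{t\downarrow0}t^{-2}\Delta(t\Sigma^*L^*\lambda)\ge\kappa\|\lambda\|^2. \tag{21}$$

Let $(M_k)$ be a martingale in $\Lambda$. It takes finitely many values, so (17) applies to $Y_k=t\Sigma^*L^*M_k$ for small $t$. By (21),

$$\kappa\,\mathbb E\|M_n\|^2\le K\eta\,\mathbb E\|M_n\|^2+\frac K\eta\sum_k\mathbb E\|M_k-M_{k-1}\|^2.$$

Fixing $\eta\le\eta_0$ with $K\eta\le\kappa/2$ shows that $\Lambda$ has martingale type 2.

For a monotone representation, the same argument with (14) in place of (13) gives $\liminf_{t\downarrow0}t^{-2}\Delta_0(tL^*\lambda)\ge\kappa\|\lambda\|^2$ on $\Lambda$. Apply this to $\lambda=\sum\varepsilon_j\lambda_j$ and use the second inequality in (12). We obtain $\kappa\,\mathbb E\|\sum\varepsilon_j\lambda_j\|^2\le K\sum\|\lambda_j\|^2$. ■

**Lemma 3.4** *Let $P$ be an infinite-dimensional Banach space and $\Lambda$ a separable closed subspace of $Z^*$. There is an even, positively homogeneous Lipschitz function $\varphi:P\to Z$ such that $\psi=\varphi$ satisfies (8).*

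*Proof.* Choose a sequence $(z_i)$ in the unit ball of $Z$ with $\sup_i|\langle\lambda,z_i\rangle|=\|\lambda\|$ on $\Lambda$. By Riesz's lemma there are unit vectors $e_i\in P$ with $\|e_i\pm e_k\|\ge1/2$ for $i\ne k$. The functions

$$\chi_i(p)=\max\Big\{0,\ \tfrac18\|p\|-\min_\pm\big\|p\pm\|p\|e_i\big\|\Big\}$$

are even, positively homogeneous and 3-Lipschitz. At most one of them is nonzero at any point. Hence $\varphi=\sum_i\chi_iz_i$ is 6-Lipschitz, even, and equal to its own semiderivative at $0$. Since $\varphi(e_i)=z_i/8$, (8) holds with $\delta=1/8$. ■

*Proof of Theorem 1.1.* Sufficiency is contained in Theorem 2.1. Conversely, let $\dim P=\infty$ and suppose that $Z$ has no equivalent 2-uniformly convex norm. By Pisier's theorem, $Z^*$ fails to have martingale type 2. A sequence of martingales witnessing this takes values in a separable closed subspace $\Lambda$. By Theorem 3.1(ii), the function of Lemma 3.4 has no Lagrangian representation at $0$. ■

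*Proof of Theorem 1.2.* Definition 1.1 is unaffected by equivalent renorming, so (a) implies (b) and (c) by Theorem 2.1.

For $\varphi=\|\cdot\|$ and $\bar p=0$, Theorem 3.1(i) is the type 2 inequality. Hence (c) implies (a) by Kwapień's theorem.

Assume (b); we may suppose $\dim E=\infty$. Theorem 3.1(i), applied to $p\mapsto\|p\|e$ with $e$ a unit vector, shows that $E$ has type 2. By Lemma 3.4 and Theorem 3.1(ii), every separable closed subspace of $E^*$ has type 2, and therefore so does $E^*$. Kwapień's theorem gives (a). ■

Our last statement concerns the function $p^+=\max\{p,0\}$, which solves the simplest problem with a pointwise control constraint.

**Corollary 3.1** *Consider $p\mapsto p^+$ as a function from $L^r(0,1)$ to itself. For $1\le r<2$ and for $r=\infty$, it is not a Robinson function at $0$. For $2<r<\infty$, it has neither a Lagrangian nor a monotone representation at $0$.*

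*Proof.* Here $\psi(h)=|h|/2$, and $L^r$ has type 2 only for $2\le r<\infty$. The first claim follows from Theorem 3.1(i). Writing $h=h^+-h^-$ shows that (8) holds on all of $(L^r)^*$ with $\delta=1/4$. For $2<r<\infty$ this dual does not have type 2, so Theorem 3.1(ii) gives the second claim. ■

Thus in $L^\infty$ the extension in Dontchev (2003, Theorem 2.2) covers a basic solution function that no choice of auxiliary variables brings under (1) with (A1) and (A2). Estimate (12) is an analogue, for an indefinite quadratic form, of the inequality of Enflo (1969) between the diagonals and the edges of a cube. The use of functions with Lipschitz derivative to obtain renormings, which underlies Lemma 3.3, is familiar from Fabian, Whitfield and Zizler (1983). We have not determined whether the restriction to Lagrangian or monotone representations can be removed from Theorem 3.1(ii), and hence from Theorem 1.1 and Theorem 1.2(b). Theorem 3.1(i) and Theorem 1.2(c) do not need it.

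## References

Baes, M., Diehl, M. and Necoara, I. (2008) Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Trans. Automat. Control* **53**, 1963–1967.

Borchard, N. and Wachsmuth, G. (2025) Characterization of Hilbertizable spaces via convex functions. arXiv:2506.04686.

Brøndsted, A. and Rockafellar, R.T. (1965) On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* **16**, 605–611.

Dontchev, A.L. (2003) Robinson's implicit function theorem. *Control and Cybernetics* **32**, No. 3.

Enflo, P. (1969) On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* **8**, 103–105.

Fabian, M., Whitfield, J.H.M. and Zizler, V. (1983) Norms with locally Lipschitzian derivatives. *Israel J. Math.* **44**, 262–276.

Kruskal, J.B. (1969) Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping. *Proc. Amer. Math. Soc.* **23**, 697–703.

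Kwapień, S. (1972) Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* **44**, 583–595.

Pisier, G. (1975) Martingales with values in uniformly convex spaces. *Israel J. Math.* **20**, 326–350.

Robinson, S.M. (1980) Strongly regular generalized equations. *Math. Oper. Res.* **5**, 43–62.

Shapiro, A. (1994) Directionally nondifferentiable metric projection. *J. Optim. Theory Appl.* **81**, 203–204.

Taylor, A.B., Hendrickx, J.M. and Glineur, F. (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Programming* **161**, 307–345.

Yannakakis, N. (2010) Stampacchia's property, self-duality and orthogonality relations. arXiv:1008.4958.
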